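\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\mA}{\mathcal A}
\newcommand{\mC}{\mathcal C}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mL}{\mathcal L}
\newcommand{\mN}{\mathcal N}
\newcommand{\mP}{\mathcal P}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\mT}{\mathcal T}
\newcommand{\mV}{\mathcal V}
\newcommand{\mW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

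\title{A sharp penalty dichotomy for ADMM\\ on rank-constrained semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the linearized alternating direction method of multipliers (ADMM) proposed by Sun for rank-constrained semidefinite programs, and show that its outcome is decided by the series $\sum_k 1/\rho_k$ of reciprocal penalties.
Consider an analytic problem with a compact regular feasible set, and any nondecreasing penalty sequence above a fixed threshold.
If the series diverges, the iterates converge to a second-order stationary point from almost every feasible start. For generic linear costs at the Barvinok--Pataki rank, they converge to a global optimum.
If the series converges, the map from the start to the limit is a diffeomorphism of the feasible set. On MAX-CUT, geometric penalties therefore almost never give a stationary point, contrary to the original convergence theorem.
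Boundedness of the dual variables is never assumed. For moderately growing penalties we prove it, and we obtain first-order convergence under nonsmooth factor constraints such as nonnegativity.
\end{abstract}

\section{Introduction}

The subject of this paper is the rank-constrained semidefinite program (SDP)
\begin{equation}\label{eq:main}
\min_{Z,Y}\ f(Z)\quad\text{s.t.}\quad \mA(Z)=b,\quad Z=YY^T,\quad Y\in\mC .
\end{equation}
Here $\mC\subseteq\R^{n\times r}$ is closed and $\mA(Z)=(\ip{A_i}{Z})_{i=1}^m$ with $A_i$ symmetric. The function $f:\R^{n\times n}\to\R$ has a locally Lipschitz gradient and need not be convex. We write
\[
F(Y)=f(YY^T),\qquad \mF=\{Y\in\mC:\mA(YY^T)=b\},
\]
and assume throughout that $\mF$ is nonempty and compact. Compactness is automatic when $\mA$ fixes the diagonal or the trace.

Sun \cite{sun} splits the factorization into $Z=XY^T$ and $X=Y$ and applies a linearized ADMM with inexpensive updates. The main theorem of \cite{sun} uses penalties $\rho_k=\alpha^k\rho_0$ with $\alpha>1$. It assumes that $Y^k$ and the dual variables are bounded and that the augmented Lagrangian is bounded below, and it asserts convergence to a stationary point. A corollary gives global optimality if, in addition, the limit is second-order stationary. All of these are hypotheses on the run, which cannot be checked in advance.

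We replace them by hypotheses on the data, for starts near the feasible set and $\rho_0$ above a threshold. Our main result, Theorem~\ref{thm:main}, concerns smooth $\mC$ and classifies \emph{all} nondecreasing penalty sequences.
\begin{itemize}
\item If $\sum_k1/\rho_k=\infty$, the primal iterates converge to a KKT point, and from almost every start this point is second-order stationary. The method then solves generic smooth SDPs globally, without noise or negative-curvature steps (Corollary~\ref{cor:global}).
\item If $\sum_k1/\rho_k<\infty$, the primal iterates still converge. However, every feasible point is the limit of the run from exactly one feasible point, and this correspondence is a diffeomorphism. In particular, the stationarity asserted in \cite{sun} fails even when all the hypotheses made there hold (Remark~\ref{rem:false}).
\end{itemize}
Theorem~\ref{thm:general} treats prox-regular sets $\mC$. It proves that the dual variables are bounded. Under a nondegeneracy condition, it also shows that the same series governs convergence of the whole primal-dual sequence to a KKT point.

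\section{Applications}

Let $|\cdot|$ be the Euclidean or Frobenius norm and $\mN_\mC$ the limiting normal cone. We use three conditions. In (A1) and (A3), $K$ is a constant, $Y$ and $Y'$ range over the points of $\mC$ in some neighborhood of $\mF$, and $N\in\mN_\mC(Y)$, $N'\in\mN_\mC(Y')$, $\nu\in\R^m$ are arbitrary.
\begin{itemize}
\item[(A1)] \emph{Prox-regularity:} $\ip{N}{Y'-Y}\le K|N|\,|Y'-Y|^2$.
\item[(A2)] \emph{Constraint qualification:} if $Y\in\mF$ and $\mA^*(\nu)Y\in\mN_\mC(Y)$, then $\nu=0$.
\item[(A3)] \emph{Nondegeneracy:} $|\nu|\le K\big(|\mA^*(\nu)Y+N-N'|+|N'|\,|Y-Y'|\big)$.
\end{itemize}
Convex sets and closed $C^2$ submanifolds satisfy (A1). Condition (A3) implies (A2), and both are vacuous when there are no linear constraints.

\subsection{Combinatorial problems}
The relaxations of MAX-CUT and community detection have $f(Z)=\ip CZ$, $\diag(Z)=\mathbf 1$ and $\mC=\R^{n\times r}$. Then $\mF$ is a product of $n$ spheres. Row $i$ of $\mA^*(\nu)Y$ is $\nu_i$ times row $i$ of $Y$, so (A1)--(A3) hold.

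For general $\mA$ and $\mC=\R^{n\times r}$, condition (A2) says that $A_1Y,\dots,A_mY$ are linearly independent on $\mF$. This is the setting of smooth SDPs \cite{bvb}. For $\mC=\{-1,1\}^n$, every feasible point is stationary, as observed in \cite{sun}, so the question of stationarity does not arise.

\subsection{Nonnegative factorization}
Nonnegative PCA and cone-constrained eigenvalue problems have $\operatorname{Tr}Z=1$, with $\mC$ a closed convex cone. Then $\ip NY=\ip{N'}{Y'}=0$, and therefore
\[
\nu|Y|^2=\ip{\nu Y+N-N'}{Y}+\ip{N'}{Y-Y'}.
\]
This gives (A3). Applied row by row, the same identity gives (A3) when $\diag(Z)=\mathbf 1$ and each row of $Y$ is restricted to a closed convex cone.

\section{Related work}

\paragraph{Global optimality of factorized SDPs.}
The factorization is due to Burer and Monteiro \cite{bm}. We use two results on its landscape, both for $f(Z)=\ip CZ$ and $\mC=\R^{n\times r}$. Let $v_{\min}$ and $v_{\max}$ be the infimum and supremum of $\ip CZ$ over $\{Z\succeq0:\mA(Z)=b\}$.

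Boumal, Voroninski and Bandeira \cite{bvb} prove that if (A2) holds and $r(r+1)/2>m$, then for almost every symmetric $C$ every second-order stationary point has $F(Y)=v_{\min}$. For $\diag(Z)=\mathbf 1$, $r\ge2$ and every $C$, Mei, Misiakiewicz, Montanari and Oliveira \cite{mmmo} prove that every second-order stationary point satisfies
\begin{equation}\label{eq:mmmo}
F(Y)-v_{\min}\le\frac{v_{\max}-v_{\min}}{r-1}.
\end{equation}

\paragraph{Low-rank ADMM.}
Chen and Goulart \cite{cg} analyze a different bilinear splitting for linear costs and diagonal constraints. With a feasible start and a large constant penalty, they obtain a first-order stationary point. To reach a bound like \eqref{eq:mmmo} they add negative-curvature steps. Han et al.\ \cite{han} allow general linear constraints. From a nearly feasible start, and with a large constant penalty, they obtain a KKT point of a surrogate problem in which $X=Y$ is only penalized. Neither paper proves that the ADMM iteration alone reaches second-order points.

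\subsection{ADMM for nonconvex problems}
The analyses of multiaffine ADMM in \cite{ggc,chao} need a smooth last block whose range covers that of the constraint. This fails here, because $\mA(Z)=b$ restricts the last block. Lin, Yang, Chen and Ma \cite{lycm} recently proved dual boundedness and first-order convergence with two nonsmooth blocks, under a subtransversality condition weaker than constraint nondegeneracy. Their coupling is linear and their penalty is fixed. Theirs is the closest result to Theorem~\ref{thm:general}, where the coupling is bilinear and the penalty may be unbounded.

The condition $\sum_k1/\rho_k=\infty$ appears in the work of Lin, Chen and Ma \cite{lcm} on convex robust PCA. They prove that it is sufficient there, and that convergence to a solution may fail without it. Theorem~\ref{thm:main} shows that for nonconvex SDPs it separates almost sure success from almost sure failure.

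Saddle avoidance for splitting methods is known for fixed parameters and linear coupling \cite{hlr,ly,atenas,lzl}. For gradient methods it is also known with vanishing steps \cite{ppw,mb}. These results do not cover our setting. The iteration varies with $k$, need not be locally invertible, and has two time scales. Moreover, the feasible starts form a null set of its state space.

Our proofs borrow several ideas. Appendix~\ref{app:bounded} adapts local linear convergence arguments for Douglas--Rachford splitting \cite{hl}. Appendix~\ref{app:smooth} uses the contraction of that method on two subspaces \cite{bbnpw}, together with slow-fast coordinates and invariant cones from invariant manifold theory \cite{fenichel}. Appendix~\ref{app:nonsmooth} combines the monotonicity of ADMM increments \cite{hy} with a potential of the type used in \cite{hhz}.

\section{Linearized ADMM on the full SDP}

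Let $\Omega$ be a symmetric sparsity pattern that contains the diagonal and the supports of the $A_i$. Write $Z_\Omega$ for $Z$ with its entries outside $\Omega$ set to zero, and assume $f(Z)=f(Z_\Omega)$. The full pattern is always allowed. The reformulation in \cite{sun} is
\begin{equation}\label{eq:split}
\min\ f(Z)\quad\text{s.t.}\quad \mA(Z)=b,\quad Y\in\mC,\quad Z=(XY^T)_\Omega,\quad X=Y.
\end{equation}
On the set where $Y\in\mC$, $Z=Z_\Omega$ and $\mA(Z)=b$, its augmented Lagrangian is
\[
\mL_\rho=f(Z)+\ip{S}{Z-(XY^T)_\Omega}+\ip U{X-Y}
+\frac\rho2|Z-(XY^T)_\Omega|^2+\frac\rho2|X-Y|^2,
\]
where $S=S_\Omega$. Outside that set, $\mL_\rho=+\infty$.

\begin{definition}
A point $Y\in\mF$ is a \emph{KKT point} if $2\mA^*(\nu)Y-\nabla F(Y)\in\mN_\mC(Y)$ for some $\nu$. When $\mC$ is a smooth manifold and (A2) holds, $\mF$ is a manifold and the KKT points are the critical points of $F|_\mF$. Such a point is \emph{second-order stationary} if the Hessian of $F|_\mF$ there is positive semidefinite. Otherwise it is a \emph{strict saddle}.
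\end{definition}

Under (A1), the cone $\mN_\mC(Y)$ at a feasible point equals the Clarke normal cone used in \cite{sun}.

\subsection{Linearized ADMM}

A \emph{schedule} is a nondecreasing sequence $(\rho_k)_{k\ge0}$ of positive numbers.

\medskip
\noindent\textbf{Algorithm 1} (\cite{sun}, with a general schedule). Choose $X^0$, $U^0$, $S^0=S^0_\Omega$ and $Z^0=Z^0_\Omega$ with $\mA(Z^0)=b$. For $k=0,1,\dots$:
\begin{enumerate}
\item Let $Y^{k+1}$ minimize $\mL_{\rho_k}(Z^k,X^k,Y;S^k,U^k)$ over $Y$.
\item Let $(X^{k+1},Z^{k+1})$ minimize $\mL_{\rho_k}(Z,X,Y^{k+1};S^k,U^k)$, with $f$ replaced by its linearization at $Z^k$.
\item Set $S^{k+1}=S^k+\rho_k\big(Z^{k+1}-X^{k+1}(Y^{k+1})^T\big)_\Omega$ and $U^{k+1}=U^k+\rho_k(X^{k+1}-Y^{k+1})$.
\end{enumerate}

As in the closed-form update derived in \cite[Appendix A]{sun}, step 2 does not force $Z$ to be symmetric. We apply the mask $\Omega$ in every step, as \eqref{eq:split} requires. For the full pattern the mask has no effect.

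We measure the quality of a start by $d_0\ge0$, where
\[
d_0^2=\min_{Y\in\mF}\big(|Z^0-(X^0Y^T)_\Omega|^2+|X^0-Y|^2\big)+\frac{|S^0|^2+|U^0|^2}{\rho_0^2}.
\]
The \emph{run from} $y\in\mF$ starts at $X^0=y$, $Z^0=(yy^T)_\Omega$, $S^0=0$, $U^0=0$, and has $d_0=0$. For MAX-CUT, one obtains $y$ by normalizing the rows of a Gaussian matrix. Some restriction on the start is necessary: if $\mC=\R^{n\times r}$ and $X^0=U^0=0$, then $Y^k=0$ for all $k\ge1$.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Let $f$ be real analytic, let $\mC$ be a closed real-analytic submanifold of $\R^{n\times r}$ (possibly the whole space), and assume \textup{(A2)}. There are $\delta,\bar\rho>0$, depending only on the problem, such that the following holds for every schedule with $\rho_0\ge\bar\rho$.

In every run with $d_0\le\delta$, the iterates $X^k$ and $Y^k$ converge to a point $Y^\infty\in\mF$, and $Z^k\to(Y^\infty(Y^\infty)^T)_\Omega$. Let $L(y)$ denote the limit $Y^\infty$ of the run from $y\in\mF$.
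\begin{enumerate}
\item[\textup{(i)}] If $\sum_k1/\rho_k=\infty$, then $Y^\infty$ is a KKT point. It is second-order stationary for Lebesgue-almost every start with $d_0\le\delta$. Moreover, $L(y)$ is second-order stationary for almost every $y\in\mF$.
\item[\textup{(ii)}] If $\sum_k1/\rho_k<\infty$, then $L$ is a $C^1$ diffeomorphism of $\mF$ onto itself. Consequently, if $F$ is nonconstant on each component of $\mF$, then for almost every $y\in\mF$ the limit $L(y)$ is not a KKT point.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

Case (i) includes constant penalties, linearly growing penalties, and geometric penalties with a cap. No bound on $\rho_{k+1}/\rho_k$ is needed in either case.

\begin{corollary}\label{cor:global}
In Theorem~\ref{thm:main}, let $f(Z)=\ip CZ$ with $C$ symmetric, and let $\mC=\R^{n\times r}$. Consider the run from a random point that has a density on $\mF$.
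\begin{enumerate}
\item[\textup{(i)}] Let $\Omega$ be full and $r(r+1)/2>m$. For almost every $C$, if $\sum_k1/\rho_k=\infty$, then $Z^k$ converges almost surely to a minimizer of $\ip CZ$ over $\{Z\succeq0:\mA(Z)=b\}$.
\item[\textup{(ii)}] Let the constraint be $\diag(Z)=\mathbf 1$, let $r\ge2$, and let $C$ be any nondiagonal cost. If $\sum_k1/\rho_k=\infty$, then $Y^\infty$ almost surely satisfies \eqref{eq:mmmo}. If $\sum_k1/\rho_k<\infty$, then $Y^\infty$ is almost surely not a KKT point.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}(i) with the results of \cite{bvb,mmmo} stated above. For the last claim, $\mF$ is connected. Also $F$ is nonconstant, because $x^TCx$ is nonconstant on $\{-1,1\}^n$. Hence Theorem~\ref{thm:main}(ii) applies.
\end{proof}

Thus, for the MAX-CUT relaxation with generic $C$ and $r=\lceil\sqrt{2n}\,\rceil$, the probability of reaching an optimum is one if $\sum_k1/\rho_k$ diverges and zero if it converges.

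We now allow nonsmooth $\mC$. Let $\mathrm{Res}_k$ be the KKT residual of \eqref{eq:split}, that is, the distance from $0$ to the limiting subdifferential of $\mL_0$ in all variables at the $k$th iterate.

\begin{theorem}\label{thm:general}
Assume \textup{(A1)} and \textup{(A2)}. There are $\delta,\bar\rho,K>0$ and $\bar\alpha>1$, depending only on the problem, such that every run with $d_0\le\delta$ and $\rho_0\ge\bar\rho$ has the following properties.
\begin{enumerate}
\item[\textup{(i)}] The primal iterates are bounded. If $\limsup_k\rho_{k+1}/\rho_k<\bar\alpha$, then $S^k$ and $U^k$ are bounded, and $\mL_{\rho_k}$ is bounded below along the run.
\item[\textup{(ii)}] If $\sum_k1/\rho_k<\infty$, then the primal iterates converge to a feasible point of \eqref{eq:split}, and
\[
|Y^\infty-X^0|\le K\Big(d_0+\sum_k1/\rho_k\Big).
\]
\item[\textup{(iii)}] Suppose that \textup{(A3)} holds and that $f$ and $\mC$ are subanalytic (for example, semialgebraic). If $\limsup_k\rho_{k+1}/\rho_k<\bar\alpha$ and $\sum_k1/\rho_k=\infty$, then $(Z^k,X^k,Y^k,S^k,U^k)$ converges, $Y^\infty$ is a KKT point, and $\mathrm{Res}_k\to0$. For a constant $K'$ depending on the run,
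\[
\min_{1\le j\le k}\mathrm{Res}_j\le K'\Big(\sum_{j<k}1/\rho_j\Big)^{-1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bounded} for (i) and (ii), and Appendix~\ref{app:nonsmooth} for (iii).
\end{proof}

\begin{remark}\label{rem:false}
Take any schedule with $\sum_k1/\rho_k<\infty$ and any $y\in\mF$ that is not a KKT point. The KKT set is closed under (A2). By Theorem~\ref{thm:general}(ii), once the schedule is multiplied by a large constant, the run from $y$ converges to a point that is not KKT. For $\rho_k=\alpha^k\rho_0$ with $1<\alpha<\bar\alpha$, part (i) shows that this run satisfies the boundedness hypotheses of \cite{sun}.

There is also a counterexample for every $\alpha>1$ in which symmetry and masking play no role. Take $n=r=1$, $f(z)=z$, $\mC=[-2,2]$ and no linear constraint. Then $S^k=-1$ and $U^k=-Y^k$ for $k\ge1$, so the hypotheses of \cite{sun} hold. For large $\rho_0$ the run from $y=1$ ends near $1$, whereas the only KKT point is $0$.

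The gap in \cite{sun} is the final passage to the limit. The optimality condition for $Y^{k+1}$ contains the primal increments multiplied by $\rho_k$, and these products need not tend to zero.
\end{remark}

\section{Conclusion}

For large penalties and nearly feasible starts, Algorithm 1 behaves like a gradient method on $\mF$ with steps $1/\rho_k$. On regular smooth problems it almost surely reaches second-order points when these steps have infinite sum. When the sum is finite, it only rearranges the feasible set. A cap on the penalty, as used in the experiments of \cite{sun}, therefore changes the outcome and is more than a numerical safeguard. Our constants $\delta$, $\bar\rho$ and $\bar\alpha$ come from compactness and are not explicit. We do not analyze an initial phase with small penalties.

\appendix

\section{Derivation of the optimality conditions}\label{app:setup}

From now on, $K$ and the constants in $O(\cdot)$ depend only on the problem and may change from line to line. Constants $K'$ may also depend on the run. We take $\bar\rho\ge1$ and put $\eps_k=1/\rho_k$.

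The pair $w=(X,Z)$ lies in the affine space $\mW=\{(X,Z):Z=Z_\Omega,\ \mA(Z)=b\}$, whose direction space we call $\mW_0$. Let $\HH$ be the space of pairs $\Lambda=(S,U)$ with $S=S_\Omega$. Define
\[
c(Y,w)=\big(Z-(XY^T)_\Omega,\ X-Y\big),\qquad \omega(Y)=\big(Y,(YY^T)_\Omega\big),\qquad \phi(w)=f(Z),
\]
and take $\nabla\phi$ in $\mW_0$. The map $c$ is affine in each argument. Its partial derivatives $P(w):\R^{n\times r}\to\HH$ and $Q(Y):\mW_0\to\HH$ are
\[
P(w)V=-\big((XV^T)_\Omega,\ V\big),\qquad Q(Y)(V,W)=\big(W-(VY^T)_\Omega,\ V\big).
\]
They are $1$-Lipschitz in $w$ and $Y$, respectively. For $Y$ in a bounded set and $w\in\mW$,
\begin{equation}\label{eq:inj}
|V|\le|P(w)V|,\qquad |x|\le K|Q(Y)x|,\qquad |\mA(YY^T)-b|\le K|c(Y,w)|.
\end{equation}

In the scaled variable $u=\eps\Lambda$, one iteration with penalty $1/\eps$ maps $(w,u)$ to $(Y^+,w^+,u^+)$, where
\begin{gather}
Y^+\in\argmin_{Y\in\mC}|c(Y,w)+u|,\qquad u^+=u+c(Y^+,w^+),\qquad Q(Y^+)^*u^+=-\eps\nabla\phi(w),\label{eq:step}\\
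-P(w)^*\big(u^+-Q(Y^+)(w^+-w)\big)\in\mN_\mC(Y^+).\label{eq:normal}
\end{gather}
Inclusion \eqref{eq:normal} is the optimality condition for $Y^+$. The state at time $k$ is $(w^k,u^k)$ with $u^k=\eps_k\Lambda^k$. Thus $u^{k+1}=(\eps_{k+1}/\eps_k)u^+$.

Note that $P(w)^*\Lambda=-S^TX-U$ and $Q(Y)^*\Lambda=(U-SY,\Pi_{\ker\mA}S)$, where $\Pi$ with a subscript denotes orthogonal projection. Hence the stationarity conditions of $\mL_0$,
\begin{equation}\label{eq:kkt}
c(Y,w)=0,\qquad Q(Y)^*\Lambda=-\nabla\phi(w),\qquad -P(w)^*\Lambda\in\mN_\mC(Y),
\end{equation}
give $S=\mA^*(\nu)-\nabla f(Z)$ and $U=SY$. They therefore imply that $Y$ is a KKT point.

\begin{lemma}\label{lem:eb}
Assume \textup{(A2)}. Let $Y\in\mC$ be close enough to $\mF$, and let $w=(X,Z)$ have $X$ close enough to $Y$. Then, for all $\Lambda\in\HH$ and $N\in\mN_\mC(Y)$,
\begin{align}
\dist(Y,\mF)&\le K|\mA(YY^T)-b|,\label{eq:eb1}\\
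|\Lambda|&\le K\big(|P(w)^*\Lambda+N|+|Q(Y)^*\Lambda|\big).\label{eq:eb2}
\end{align}
Under \textup{(A3)}, for $Y'\in\mC$ close enough to $\mF$ and $N'\in\mN_\mC(Y')$, we also have
\begin{equation}\label{eq:eb3}
|\Lambda|\le K\big(|P(w)^*\Lambda+N-N'|+|Q(Y)^*\Lambda|+|N'|\,|Y-Y'|\big).
\end{equation}
\end{lemma}
\begin{proof}
Condition (A2) is the criterion for metric regularity of the system $Y\in\mC$, $\mA(YY^T)=b$ \cite[Example 9.44]{rw}. This gives \eqref{eq:eb1} near each point of $\mF$, and compactness makes the constant uniform. Compactness, (A2) and the closed graph of $\mN_\mC$ also give $|\nu|\le K|\mA^*(\nu)Y+N|$ near $\mF$.

Put $e=|Q(Y)^*\Lambda|$. Then $S=\mA^*(\nu)+O(e)$ for some $\nu$, and $U=SY+O(e)$. Hence
\[
|\Lambda|\le K(|\nu|+e),\qquad P(w)^*\Lambda=-2\mA^*(\nu)Y+O\big(e+|X-Y|\,|\Lambda|\big).
\]
Bound $|\nu|$ by the inequality just obtained, or by (A3), and absorb the term $|X-Y|\,|\Lambda|$ on the left. This gives \eqref{eq:eb2} and \eqref{eq:eb3}.
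\end{proof}

We use the \L ojasiewicz inequality in the following form. Let $\psi$ be subanalytic and continuous on its closed domain, and let $\psi=\psi_*$ on a compact set. Then there is $\vartheta\in[1/2,1)$ such that $|\psi-\psi_*|^\vartheta\le K'\dist(0,\partial\psi)$ near that set. This follows from \cite[Theorem 3.1]{bdl} by a finite covering. The next lemma is the usual way to exploit it; see \cite{ama}.

\begin{lemma}\label{lem:loj}
Let $\Phi_k\to\Phi_*$, $g_k\ge0$, $\lambda_k>0$ and $\vartheta\in(0,1)$. Suppose that $\Phi_k-\Phi_{k+1}\ge\lambda_kg_k^2$ and $(\Phi_k-\Phi_*)^\vartheta\le K'g_k$ for large $k$. Then $\sum_k\lambda_kg_k<\infty$.
\end{lemma}
\begin{proof}
If $\Phi_k=\Phi_*$ for some large $k$, then $g_j=0$ for all $j\ge k$. Otherwise, concavity gives $(\Phi_k-\Phi_*)^{1-\vartheta}-(\Phi_{k+1}-\Phi_*)^{1-\vartheta}\ge(1-\vartheta)\lambda_kg_k/K'$, and the left side telescopes.
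\end{proof}

\section{Boundedness of the dual variables}\label{app:bounded}

Assume (A1) and (A2). Define
\[
d(w,u)^2=\min_{Y\in\mF}|c(Y,w)|^2+|u|^2,\qquad d_k=d(w^k,u^k),\qquad t_k=d_k+\eps_k .
\]
Let $K_0$ bound $|\nabla\phi|$ on $\{w:d(w,0)\le1\}$.

\begin{lemma}\label{lem:contract}
There are $\delta_1\in(0,1)$ and $\kappa\in[1/2,1)$ with the following property. Let $d=d(w,u)$ be attained at $\bar Y\in\mF$, put $\bar w=\omega(\bar Y)$, and suppose that $t:=d+\eps\le\delta_1$. Then
\begin{equation}\label{eq:near}
|Y^+-\bar Y|+|w-\bar w|+|w^+-\bar w|+|u^+|\le Kt.
\end{equation}
If also $|Q(X)^*u|\le K_0\eps+\delta_1|u|$, then $d(w^+,u^+)\le\kappa d+K\eps$.
\end{lemma}
\begin{proof}
Since $c(\bar Y,w)=Q(\bar Y)(w-\bar w)$, we have $|w-\bar w|\le Kd$. Optimality of $Y^+$ gives $|c(Y^+,w)+u|\le|c(\bar Y,w)+u|\le2d$. Hence $|Y^+-\bar Y|\le4d$ by \eqref{eq:inj}. By \eqref{eq:step},
\[
Q(Y^+)^*Q(Y^+)(w^+-w)=-\eps\nabla\phi(w)-Q(Y^+)^*\big(c(Y^+,w)+u\big)=O(t).
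\]
This proves \eqref{eq:near}.

For the contraction, put
\[
a=P(\bar w)(Y^+-\bar Y),\qquad q=Q(\bar Y)(w-\bar w),\qquad q^+=Q(\bar Y)(w^+-\bar w),
\]
and $s^2=|u^+-u|^2+|q^+-q|^2$. Apply (A1) to the normal vector \eqref{eq:normal}, with $Y'=\bar Y$. This gives $\ip{u^+-(q^+-q)}{a}\le Kt^3$. Substituting $a=u^+-u-q^+ +O(t^2)$, we get
\[
\ip{u^+}{u^+-u}+\ip{q^+}{q^+-q}\le\ip{u^+}{q^+}+\ip{q^+-q}{u^+-u}+Kt^3 .
\]
Both $q$ and $q^+$ lie in the range of $Q(\bar Y)$. Both $Q(\bar Y)^*u$ and $Q(\bar Y)^*u^+$ are $O(\eps+\delta_1t)$. So the right side is at most $K(\eps t+\delta_1t^2)$. The left side equals $\frac12(|u^+|^2+|q^+|^2-d^2+s^2)$. Therefore
\begin{equation}\label{eq:fejer}
d(w^+,u^+)^2\le d^2-s^2+K(\eps t+\delta_1t^2).
\end{equation}

Next we bound $d$ by $s$. We have $|w^+-w|\le Ks$ and $|c(Y^+,w^+)|\le s$. By \eqref{eq:eb2}, \eqref{eq:step} and \eqref{eq:normal}, $|u^+|\le K(s+\eps)$. Hence also $|u|\le K(s+\eps)$. By \eqref{eq:eb1} and \eqref{eq:inj}, some $Y'\in\mF$ has $|Y'-Y^+|\le Ks$, and then $|c(Y',w)|\le Ks$. Thus $d\le K_1(s+\eps)$ for a constant $K_1$, and so $s^2\ge d^2/(2K_1^2)-\eps^2$.

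Insert this in \eqref{eq:fejer}, choose $\delta_1$ small, and apply Young's inequality to $\eps d$. We obtain $d(w^+,u^+)^2\le\kappa^2d^2+K\eps^2$ with $\kappa<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i) and (ii)]
By \eqref{eq:near}, $d_1\le Kt_0$. For $k\ge1$ we have $Q(Y^k)^*u^k=-\eps_k\nabla\phi(w^{k-1})$. If $t_{k-1}$ is small, then $|X^k-Y^k|\le Kt_{k-1}\le\delta_1$, so the extra hypothesis of Lemma~\ref{lem:contract} holds at time $k$. Multiplying $u^+$ by $\eps_{k+1}/\eps_k\le1$ does not increase $d$. Hence $d_{k+1}\le\kappa d_k+K\eps_k$ as long as $t_{k-1}$ and $t_k$ are small. For small $\delta+1/\bar\rho$, induction gives this for all $k\ge1$, together with
\begin{equation}\label{eq:tk}
t_k\le K\Big(\kappa^kd_0+\sum_{j=0}^k\kappa^{k-j}\eps_j\Big)=O(\delta+1/\bar\rho).
\end{equation}
In particular, the primal iterates are bounded.

Take $1<\bar\alpha\le(1+\kappa)/(2\kappa)$, so that $\bar\alpha<2$. If $\rho_{k+1}\le\bar\alpha\rho_k$ for large $k$, then $\rho_{k+1}d_{k+1}\le\frac{1+\kappa}2\rho_kd_k+K$. Therefore
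\begin{equation}\label{eq:teps}
t_k\le K\eps_k\quad\text{for all large }k .
\end{equation}
Since $|\Lambda^k|\le\rho_kd_k$, the dual variables are bounded. Then $\mL_{\rho_k}\ge\mL_0$ is bounded below along the run. This proves (i).

By \eqref{eq:near}, $|w^{k+1}-w^k|+|c(Y^{k+1},w^{k+1})|\le Kt_k$. By \eqref{eq:tk}, $\sum_kt_k\le K(d_0+\sum_k\eps_k)$. This proves (ii).
\end{proof}

\section{Convergence analysis for smooth $\mC$}\label{app:smooth}

Assume the hypotheses of Theorem~\ref{thm:main}. Then (A1) holds and $\mF$ is a compact analytic manifold. We may assume that its dimension is positive, since otherwise the theorem follows from Appendix~\ref{app:bounded} and Lemma~\ref{lem:conv} below, with $G=0$.

\subsection{Slow and fast coordinates}

Let $y\in\mF$. At the state $(\omega(y),0)$, the point $y$ is a nondegenerate minimizer of the $Y$-subproblem on $\mC$. For nearby states, all minimizers are close to $y$ by \eqref{eq:near}. The implicit function theorem shows that there is exactly one critical point close to $y$, and that it depends smoothly on the state. Hence \eqref{eq:step} defines a map $T_\eps(w,u)=(w^+,u^+)$ that is smooth in $(w,u,\eps)$ near $\omega(\mF)\times\{0\}\times\{0\}$.

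At $y\in\mF$, abbreviate $P=P(\omega(y))$, $Q=Q(y)$ and $\omega'=D\omega(y)$. Put
\[
\mP=P(T_y\mC),\qquad \mQ=Q(\mW_0),\qquad \mT=\mP\cap\mQ .
\]
By \eqref{eq:eb2}, $\mP+\mQ=\HH$. For $v\in T_y\mC$ and $x\in\mW_0$, the formulas for $P$ and $Q$ give
\begin{equation}\label{eq:kernel}
Pv+Qx=0\iff v\in T_y\mF\ \text{ and }\ x=\omega'v .
\end{equation}
Thus $\mT=Q\omega'(T_y\mF)$.

Let $G(y)$ be the gradient of $F|_\mF$ in the metric $\ip v{v'}_y=\ip{Pv}{Pv'}$. By \eqref{eq:kernel}, the functional $(v,x)\mapsto\ip{Q^*Q\omega'G-\nabla\phi(\omega(y))}{x}$ vanishes on the kernel of the surjection $(v,x)\mapsto Pv+Qx$. So there is a unique $\Lambda(y)\in\HH$, smooth in $y$, with
\[
P^*\Lambda(y)\perp T_y\mC,\qquad Q^*\Lambda(y)=Q^*Q\omega'G(y)-\nabla\phi(\omega(y)).
\]
Put $\iota_\eps(y)=(\omega(y),\eps\Lambda(y))$. At this state, $y$ is critical for the $Y$-subproblem, so $Y^+=y$. Then \eqref{eq:step} gives the exact identity
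\begin{equation}\label{eq:exact}
T_\eps(\iota_\eps(y))=\iota_\eps(y)+\eps\big(-\omega'G(y),\ PG(y)\big).
\end{equation}

The fast directions at $y$ form the subspace $\mV_y=\{(x,u)\in\mW_0\times\HH:Qx\perp\mT\}$. Let $\Pi(y)$ be the projection onto $\mV_y$ along $\omega'(T_y\mF)\times\{0\}$. Define
\[
B(y)=DT_0(\iota_0(y))\,\Pi(y),\qquad \Gamma_\theta(x,u)=(x,\theta u).
\]

\begin{lemma}\label{lem:linear}
The range of $B(y)$ lies in $\mV_y$. There are $\kappa_1<1$ and Euclidean norms $\|\cdot\|_y$ on $\mW_0\times\HH$, smooth in $y$, such that $\|B(y)\|_y\le\kappa_1$, and $\|\Gamma_\theta\|_y\le1$ for $\theta\in[0,1]$.
\end{lemma}
\begin{proof}
For a constant $\beta>0$, define
\[
\|(x,u)\|_y^2=|Qx|^2+|(I-\Pi_\mQ)u|^2+\beta^2|\Pi_\mQ u|^2 .
\]
Both $\Gamma_\theta$ and $\Pi(y)$ are nonexpansive in this norm.

Let $(x,u)\in\mV_y$ and $(x^+,u^+)=B(y)(x,u)$. All residuals vanish at $\iota_0(y)$, so linearizing \eqref{eq:step} gives
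\[
a=-\Pi_\mP(Qx+u),\qquad Qx^+=-\Pi_\mQ(a+u),\qquad u^+=(I-\Pi_\mQ)(a+u).
\]
Hence $\Pi_\mT Qx^+=\Pi_\mT Qx=0$, which is the first claim. Put $z=Qx+(I-\Pi_\mQ)u\in\mT^\perp$. Then
\[
Qx^++u^+=Dz+(I-2\Pi_\mQ)(I-\Pi_\mP)\Pi_\mQ u,\qquad D=\Pi_\mQ\Pi_\mP+(I-\Pi_\mQ)(I-\Pi_\mP).
\]
We have $|Dz|\le|z|$, with equality only if $\Pi_\mP z\in\mQ$ and $(I-\Pi_\mP)z\perp\mQ$. Since $\mP+\mQ=\HH$, equality forces $z\in\mT$, and so $z=0$. By compactness, $|Dz|\le\kappa_0|z|$ on $\mT^\perp$, with $\kappa_0<1$ independent of $y$. Therefore
\[
\|(x^+,u^+)\|_y=|Qx^++u^+|\le\kappa_0|z|+|\Pi_\mQ u|\le(\kappa_0^2+\beta^{-2})^{1/2}\|(x,u)\|_y .
\]
It remains to take $\beta$ large.
\end{proof}

By the tubular neighborhood theorem, every $w$ near $\omega(\mF)$ determines a unique nearby $y=\sigma(w)\in\mF$ with $(w-\omega(y),0)\in\mV_y$, and $\sigma$ is smooth. We regard $\sigma$ as a function of $(w,u)$. Its derivative at $\iota_0(y)$ annihilates $\mV_y$ and maps $(\omega'v,0)$ to $v$. Define
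\[
y^k=\sigma(w^k),\qquad \eta^k=(w^k,u^k)-\iota_{\eps_k}(y^k)\in\mV_{y^k}.
\]
Then $|\eta^k|\le Kt_k$, which is uniformly small by \eqref{eq:tk}.

\begin{lemma}\label{lem:normal}
With $\eps=\eps_k$ and $\theta=\eps_{k+1}/\eps_k$, the map $(y^k,\eta^k)\mapsto(y^{k+1},\eta^{k+1})$ has the form
\begin{equation}\label{eq:nf}
\begin{aligned}
y^+&=y-\eps G(y)+\mE_1[\eps G(y),\eta],\\
\eta^+&=\Gamma_\theta\big(B(y)\eta+\eps(0,PG(y))+\mE_2[\eps G(y),\eta]\big).
\end{aligned}
\end{equation}
Here each $\mE_i=\mE_i(y,\eta,\eps)$ is a linear map of the bracketed pair. It is smooth in $y\in\mF$ and in small $(\eta,\eps)\in\mW_0\times\HH\times\R$, and it vanishes when $(\eta,\eps)=0$.
\end{lemma}
\begin{proof}
Let $\mE$ denote any map of the stated kind. By \eqref{eq:exact} and Taylor's formula with integral remainder,
\[
\Delta:=T_\eps\big(\iota_\eps(y)+\Pi(y)\eta\big)-\iota_\eps(y)=\eps(-\omega'G,PG)+B(y)\eta+\mE[\eps G,\eta].
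\]
We have $y^+=\sigma(\iota_\eps(y)+\Delta)$. Apply the same formula to $\sigma$ and to $\iota_\eps\circ\sigma$ on the segment from $\iota_\eps(y)$ to $\iota_\eps(y)+\Delta$. Since $D\sigma(\iota_0(y))B(y)=0$, we get
\[
y^+-y=-\eps G+\mE[\eps G,\eta],\qquad \iota_\eps(y^+)-\iota_\eps(y)=-\eps(\omega'G,0)+\mE[\eps G,\eta].
\]
Finally, $\Gamma_\theta\iota_\eps=\iota_{\theta\eps}$. Hence $\eta^+=\Gamma_\theta\big(\iota_\eps(y)+\Delta-\iota_\eps(y^+)\big)$.
\end{proof}

Put $\kappa_2=(1+\kappa_1)/2$. In what follows, $\delta+1/\bar\rho$ is decreased finitely many times, each time by an amount that depends only on the problem.

\subsection{Convergence of the iterates}

\begin{lemma}\label{lem:conv}
In every run, $\sum_k\eps_k|G(y^k)|<\infty$ and $\sum_k|\eta^k|<\infty$. The sequences $y^k$, $X^k$ and $Y^k$ converge to one point $Y^\infty\in\mF$, and $w^k\to\omega(Y^\infty)$. If $\sum_k\eps_k=\infty$, then $G(Y^\infty)=0$.
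\end{lemma}
\begin{proof}
For points of $\mF$ we have $F(y^+)-F(y)=\ip{G(y)}{y^+-y}_y+O(|y^+-y|^2)$. Also $\mE_i=O(\eps+|\eta|)$, $G$ is bounded, and $\ip GG_y\ge|G|^2$. So \eqref{eq:nf} and Young's inequality give
\begin{equation}\label{eq:twostep}
F(y^+)\le F(y)-\tfrac\eps2|G(y)|^2+K\|\eta\|_y^2,\qquad \|\eta^+\|_{y^+}\le\kappa_2\|\eta\|_y+K\eps|G(y)| .
\end{equation}
The second inequality implies $\|\eta^+\|_{y^+}^2\le\kappa_2\|\eta\|_y^2+K\eps^2|G(y)|^2$. Put $\Phi_k=F(y^k)+M\|\eta^k\|_{y^k}^2$, with $M$ a large constant. For $\bar\rho$ large,
\[
\Phi_k-\Phi_{k+1}\ge\tfrac{\eps_k}4|G(y^k)|^2+|\eta^k|^2\ge\tfrac{\eps_k}8g_k^2,\qquad g_k:=|G(y^k)|+|\eta^k| .
\]
Thus $\Phi_k$ decreases to a limit $\Phi_*$, while $\eta^k\to0$ and $F(y^k)\to\Phi_*$. The \L ojasiewicz inequality for $F|_\mF$ gives $(\Phi_k-\Phi_*)^\vartheta\le K'g_k$ for large $k$. By Lemma~\ref{lem:loj}, $\sum_k\eps_kg_k<\infty$. The second inequality in \eqref{eq:twostep} then gives $\sum_k|\eta^k|<\infty$.

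By \eqref{eq:nf}, the sequence $y^k$ has finite length. Since $Y^+=y$ when $\eta=0$, we have $|Y^{k+1}-y^k|\le K|\eta^k|$. The convergence claims follow. If $\sum_k\eps_k=\infty$, then $\liminf_k|G(y^k)|=0$, so $G(Y^\infty)=0$.
\end{proof}

\subsection{Dependence on the start}

A \emph{family of starts} is a map $y\mapsto\iota_{\eps_0}(y)+\eta^0(y)$ on $\mF$, where $\eta^0(y)\in\mV_y$ is smooth with $C^1$ norm $O(\delta+1/\bar\rho)$. The runs from $y\in\mF$ form such a family, with $\eta^0(y)=(0,-\eps_0\Lambda(y))$. Within a family, $(y^k,\eta^k)$ is a smooth function of $y^0$. Let $(v_k,\xi_k)$ be its derivative in a direction $v_0\in T_{y^0}\mF$.

\begin{lemma}\label{lem:cone}
For all $k$, we have $\|\xi_k\|_{y^k}\le|v_k|$ and $|v_{k+1}-v_k|\le Kt_k|v_k|\le\frac12|v_k|$. In particular, $y^0\mapsto y^k$ is a local diffeomorphism of $\mF$.
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:nf} gives
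\[
|v_{k+1}-v_k|\le Kt_k\big(|v_k|+\|\xi_k\|_{y^k}\big),\qquad
\|\xi_{k+1}\|_{y^{k+1}}\le\kappa_1\|\xi_k\|_{y^k}+Kt_k\big(|v_k|+\|\xi_k\|_{y^k}\big).
\]
The bound $\|\xi_k\|_{y^k}\le|v_k|$ holds for $k=0$. It propagates because $\kappa_1+2Kt_k\le1-2Kt_k$ by \eqref{eq:tk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By \eqref{eq:tk}, $t_k$ is bounded by a small summable sequence that does not depend on $y^0$. By \eqref{eq:nf} and Lemma~\ref{lem:cone}, the maps $y^0\mapsto y^k$ therefore converge to $L$ in $C^1$, and
\[
|DL(y^0)v_0|\ge|v_0|\prod_k(1-Kt_k).
\]
The product is positive. So $L$ is a local diffeomorphism of the compact manifold $\mF$.

Now replace each $\eps_k$ by $s\eps_k$ with $s\in[0,1]$, keeping the factors $\theta$ unchanged. The convergence is uniform in $(y^0,s)$, and for $s=0$ the state does not move. Hence $L$ is homotopic to the identity. It therefore maps each component of $\mF$ to itself by a covering map that is surjective on the fundamental group. Such a covering has one sheet, so $L$ is a diffeomorphism.

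If $F$ is nonconstant on each component, then its critical set is null, by analyticity. The preimage of this set under $L$ is null as well.
\end{proof}

\subsection{Avoidance of strict saddles}

Assume that $\sum_k\eps_k=\infty$, and fix a strict saddle $y_*$. In this subsection, vectors in $T_{y_*}\mF$ are measured in the metric $\ip\cdot\cdot_{y_*}$, and $\|\cdot\|=\|\cdot\|_{y_*}$. The operator $H=DG(y_*)$ on $T_{y_*}\mF$ is the Riemannian Hessian. It is self-adjoint and has a negative eigenvalue. Let $2\mu_*$ be the smallest modulus of a nonzero eigenvalue of $H$.

We use a small radius $\tau>0$ that may depend on $y_*$. The constants $K$ and the threshold $\bar\rho$ do not depend on $y_*$ or on $\tau$.

Consider two pairs $(y,\eta)$ and $(\tilde y,\tilde\eta)$ for which $|y-y_*|$, $|\tilde y-y_*|$, $|\eta|$ and $|\tilde\eta|$ are less than $\tau$. Their \emph{difference} is $(v,\xi)$, where $v$ is the orthogonal projection of $y-\tilde y$ onto $T_{y_*}\mF$ and $\xi=\eta-\tilde\eta$. Put $p=|Hv|$ and $\chi=|\eta|+|\tilde\eta|$. Then $|y-\tilde y|\le K|v|$, and
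\[
G(y)-G(\tilde y)=Hv+O(\tau|v|),\qquad B(y)\eta-B(\tilde y)\tilde\eta=B(y_*)\xi+O(\tau\|\xi\|+\chi|v|).
\]
The maps $\mE_i$ are $O(\eps+\chi)$, and their values at the two pairs differ by $O(|v|+\|\xi\|)$. Their bracketed arguments are $O(\eps\tau+\chi)$, and differ by $O(\eps p+\eps\tau|v|+\|\xi\|)$. Subtracting the two copies of \eqref{eq:nf}, we obtain
\begin{equation}\label{eq:diff}
\begin{aligned}
|v^+-v+\eps Hv|&\le K\eps\big(\eps p+\|\xi\|+\tau|v|\big)+K\chi\big(|v|+\|\xi\|\big),\\
\|\xi^+\|&\le\kappa_2\|\xi\|+K\eps\big(p+\tau|v|\big)+K\chi|v| .
\end{aligned}
\end{equation}

Call a run \emph{trapped from time $i$} if $|y^k-y_*|<\tau$ for all $k\ge i$ and $\sum_{k\ge i}|\eta^k|<\tau$. Define
\[
J_\mu(v,\xi)=\ip v{(H+\mu I)v}+\|\xi\|^2 .
\]

\begin{lemma}\label{lem:expand}
Let $\tau$ be small. If two runs with the same schedule are trapped from time $i$, then their difference satisfies $J_{\mu_*}\ge0$ at every time $j\ge i$.
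\end{lemma}
\begin{proof}
Suppose that $J_\mu(v,\xi)<0$ for some $\mu\in[\mu_*/2,\mu_*]$. Then
\[
\mu|v|\le p,\qquad \|\xi\|\le K|v|,\qquad -J_\mu(v,\xi)\le p|v|\le p^2/\mu .
\]
Put $e=v^+-v+\eps Hv$. For small $\eps$ and $\tau/\mu_*$, \eqref{eq:diff} gives
\[
|e|\le\eps\big(p/16+K\|\xi\|\big)+K\chi|v|,\qquad \|\xi^+\|\le\kappa_2\|\xi\|+K\eps p+K\chi|v|,\qquad |v^+|\ge|v|/2 .
\]
The choice of $\mu_*$ gives $\ip{(H+\mu I)v}{Hv}\ge p^2/2$. Also $|(H+\mu I)v|\le2p$. Expanding $J_\mu$, we find
\begin{align*}
J_\mu(v^+,\xi^+)-J_\mu(v,\xi)
&\le-\eps p^2+4\eps p\big(p/16+K\|\xi\|\big)-(1-\kappa_2)\|\xi\|^2\\
&\qquad+K\eps^2\big(p^2+\|\xi\|^2\big)+K\chi|v|^2\\
&\le-\tfrac14\eps p^2+K_2\chi|v^+|^2 .
\end{align*}
The last step uses $4Kp\|\xi\|\le p^2/4+16K^2\|\xi\|^2$ and the smallness of $\eps$. The constant $K_2$ depends only on the problem. Consequently,
\begin{equation}\label{eq:grow}
J_{\mu-K_2\chi}(v^+,\xi^+)\le\big(1+\mu_*\eps/8\big)J_\mu(v,\xi)<0 .
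\end{equation}

Suppose now that $J_{\mu_*}<0$ at some time $j\ge i$, and take $2K_2\tau\le\mu_*/2$. The values of $\chi$ from time $j$ on sum to less than $2\tau$. So \eqref{eq:grow} can be iterated indefinitely, with $\mu$ staying in $[\mu_*/2,\mu_*]$. Since $\sum_k\eps_k=\infty$, the values of $J$ tend to $-\infty$. This is impossible, because both runs are bounded.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\tau$ be small. For each family of starts and each $i$, the set $\Sigma$ of points $y^0\in\mF$ whose run is trapped from time $i$ is null.
\end{lemma}
\begin{proof}
Fix $y^0\in\Sigma$. Let $(v_k,\xi_k)$ be the derivative in a direction $v_0\ne0$, with $v_k$ now projected onto $T_{y_*}\mF$. By Lemma~\ref{lem:cone}, for $k\ge i$ the map $v_0\mapsto v_k$ is an isomorphism and $\|\xi_k\|\le K|v_k|$. Passing to the limit in difference quotients shows that these derivatives satisfy \eqref{eq:diff} with $\chi\le2\tau$. Writing $p_k=|Hv_k|$, we get
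\[
\|\xi_{k+1}\|\le\kappa_2\|\xi_k\|+K\eps_kp_k+K\tau|v_k|,\qquad
p_{k+1}\ge p_k-K\eps_k\big(p_k+\|\xi_k\|\big)-K\tau|v_k| .
\]

Choose $\beta_0>0$ so that $\beta_0^2\|H\|\le1/16$ at every critical point. Put $\kappa_3=(1+\kappa_2)/2$ and $\psi_k=\max\{\|\xi_k\|-\beta_0p_k,0\}$. For small $\eps_0$ and $\tau$,
\[
\psi_{k+1}\le\kappa_3\psi_k+K\tau|v_k|,\qquad |v_{k+1}|\ge\sqrt{\kappa_3}\,|v_k| .
\]
Since $\psi_i\le K|v_i|$, there is a time $j\ge i$, independent of $v_0$, at which
\[
\|\xi_j\|\le\beta_0|Hv_j|+K\tau|v_j| .
\]
Choose $v_0$ so that $v_j$ is a unit eigenvector of $H$ with a negative eigenvalue $-\lambda$. Then $\lambda\ge2\mu_*$, and for small $\tau$,
\[
J_{\mu_*}(v_j,\xi_j)\le-\lambda/2+2\beta_0^2\lambda^2+K\tau^2\le-3\lambda/8+K\tau^2<0 .
\]

The state at time $j$ is a smooth function of the start. So in a chart there is a truncated open cone with vertex $y^0$, around the direction $v_0$, such that every start in it has a difference from the run of $y^0$ with $J_{\mu_*}<0$ at time $j$. By Lemma~\ref{lem:expand}, this cone misses $\Sigma$. Thus no point of the Borel set $\Sigma$ is a density point of $\Sigma$. By the Lebesgue density theorem, $\Sigma$ is null.
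\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemma~\ref{lem:conv} gives convergence to a KKT point. Cover the strict saddles by countably many of the open balls $\{y:|y-y_*|<\tau(y_*)\}$. By Lemma~\ref{lem:conv}, a run that converges to a strict saddle is trapped in one of these balls from some time $i$. By Lemma~\ref{lem:null}, such runs form a null set within each family of starts. This proves the claim about $L(y)$.

For the remaining claim, use the families $\eta^0(y)=\Pi(y)\bar\eta$, with $\bar\eta$ in an open ball of radius $O(\delta+1/\bar\rho)$ in $\mW_0\times\HH$. The map $(y,\bar\eta)\mapsto\iota_{\eps_0}(y)+\Pi(y)\bar\eta$ is a submersion whose image contains every start with $d_0\le\delta$. By Fubini's theorem, the Borel set of starts that lead to strict saddles has a null preimage. Hence that set is null.
\end{proof}

\section{Convergence analysis for nonsmooth $\mC$}\label{app:nonsmooth}

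Assume the hypotheses of Theorem~\ref{thm:general}(iii). Throughout, $k$ is large enough that \eqref{eq:teps} and $\rho_{j+1}\le\bar\alpha\rho_j\le2\rho_j$ hold at all indices involved. Write $P_k=P(w^k)$, $Q_k=Q(Y^k)$, and
\begin{gather*}
R^k=c(Y^k,w^k),\qquad a^{k+1}=P_k(Y^{k+1}-Y^k),\qquad q^{k+1}=Q_{k+1}(w^{k+1}-w^k),\\
e_k=|R^k|^2+|q^k|^2,\qquad s_k^2=e_{k+1}+e_k+e_{k-1}.
\end{gather*}
Since $c$ is affine in each argument, \eqref{eq:step} and \eqref{eq:normal} give
\begin{equation}\label{eq:ident}
\begin{gathered}
\Lambda^{k+1}-\Lambda^k=\rho_kR^{k+1},\qquad R^{k+1}-R^k=a^{k+1}+q^{k+1},\qquad Q_{k+1}^*\Lambda^{k+1}=-\nabla\phi(w^k),\\
N^{k+1}:=-P_k^*(\Lambda^{k+1}-\rho_kq^{k+1})\in\mN_\mC(Y^{k+1}).
\end{gathered}
\end{equation}
By \eqref{eq:near} and \eqref{eq:teps}, $s_k=O(\eps_k)$, and $\Lambda^k$, $\rho_{k-1}q^k$ and $N^k$ are $O(1)$. By \eqref{eq:inj}, the increments $Y^j-Y^{j-1}$ for $j=k,k+1$ are $O(s_k)$. So are the increments $w^j-w^{j-1}$ for $j=k-1,k,k+1$.

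\begin{lemma}\label{lem:incr}
There is $\gamma\in(0,1/2)$, depending only on the problem, such that with $\theta=\rho_{k-1}/\rho_k$,
\[
e_{k+1}\le(1-2\gamma)|R^k|^2+\theta^2|q^k|^2+K\eps_ks_k^2 .
\]
\end{lemma}
\begin{proof}
Subtracting the third identity in \eqref{eq:ident} at consecutive indices gives $Q_j^*R^j=O(\eps_ks_k)$ for $j=k,k+1$. Since $Q_{k+1}-Q_k=O(\eps_k)$, it follows that
\begin{equation}\label{eq:cross}
\ip{q^i}{R^j}=O(\eps_ks_k^2)\qquad\text{for }i,j\in\{k,k+1\}.
\end{equation}
Put $z=q^{k+1}-\theta q^k$. From \eqref{eq:ident},
\begin{equation}\label{eq:dN}
\eps_k(N^{k+1}-N^k)=-P_k^*(R^{k+1}-z)+O(\eps_ks_k).
\end{equation}
By (A1), $\ip{N^{k+1}-N^k}{Y^{k+1}-Y^k}\ge-Ks_k^2$. Hence $\ip{R^{k+1}-z}{a^{k+1}}\le K\eps_ks_k^2$. Substitute $a^{k+1}=R^{k+1}-R^k-q^{k+1}$ and use \eqref{eq:cross}. This gives $\ip{R^{k+1}}{R^{k+1}-R^k}+\ip{z}{q^{k+1}}\le K\eps_ks_k^2$, that is,
\begin{equation}\label{eq:mono}
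e_{k+1}\le|R^k|^2+\theta^2|q^k|^2-|R^{k+1}-R^k|^2-|z|^2+K\eps_ks_k^2 .
\end{equation}

Now apply \eqref{eq:eb3} with $\Lambda=\rho_kR^{k+1}$, $w=w^k$, $(Y,N)=(Y^{k+1},N^{k+1})$ and $(Y',N')=(Y^k,N^k)$. With \eqref{eq:dN}, this gives $|R^{k+1}|\le K(|z|+\eps_ks_k)$. Therefore
\[
|R^k|^2\le K\big(|R^{k+1}-R^k|^2+|z|^2+\eps_k^2s_k^2\big).
\]
Inserting this in \eqref{eq:mono} proves the lemma.
\end{proof}

Decrease $\bar\alpha>1$ so that $\bar\alpha^2(1-2\gamma)\le1-\gamma$. This does not affect the earlier constants. With $E_k=\rho_{k-1}e_k$, Lemma~\ref{lem:incr} gives
\begin{equation}\label{eq:E}
E_{k+1}\le E_k-\gamma\rho_{k-1}|R^k|^2+Ks_k^2,\qquad \rho_k^2e_{k+1}\le\rho_{k-1}^2e_k+K\rho_ks_k^2 .
\end{equation}
Let $\ell_k=\phi(w^k)+\ip{\Lambda^k}{R^k}$ be the value of $\mL_0$ at the $k$th iterate, and define
\[
\Phi_k=\ell_k-\rho_{k-1}|R^k|^2+\Big(\frac2\gamma+\frac14\Big)E_k+\frac18E_{k-1}.
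\]

\begin{lemma}\label{lem:descent}
If $\bar\rho$ is large, then $\Phi_k-\Phi_{k+1}\ge(E_k+E_{k-1})/16$.
\end{lemma}
\begin{proof}
By \eqref{eq:ident},
\[
\ell_{k+1}-\ell_k=\big[\phi(w^{k+1})-\phi(w^k)+\ip{\Lambda^{k+1}}{q^{k+1}}\big]+\ip{\Lambda^{k+1}}{a^{k+1}}+\rho_k\ip{R^{k+1}}{R^k}.
\]
The bracket is the linearization error of $\phi$, so it is $O(s_k^2)$. By (A1),
\begin{align*}
\ip{\Lambda^{k+1}}{a^{k+1}}&=\rho_k\ip{q^{k+1}}{a^{k+1}}+\ip{N^{k+1}}{Y^k-Y^{k+1}}\\
&\le\tfrac{\rho_k}2\big(|R^{k+1}-R^k|^2-|q^{k+1}|^2\big)+Ks_k^2 .
\end{align*}
Using $\rho_k\le2\rho_{k-1}$, we obtain
\[
\ell_{k+1}-\ell_k\le-\tfrac12E_{k+1}+\rho_k|R^{k+1}|^2+\rho_{k-1}|R^k|^2+Ks_k^2 .
\]
Adding $2/\gamma$ times the first inequality in \eqref{eq:E} yields
\[
\Phi_{k+1}-\Phi_k\le-\tfrac14E_{k+1}-\tfrac18E_k-\tfrac18E_{k-1}+Ks_k^2 .
\]
Finally, $s_k^2\le(E_{k+1}+E_k+E_{k-1})/\bar\rho$, so it suffices to take $\bar\rho\ge16K$.
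\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(iii)]
We have $\Phi_k\ge\ell_k$, and $\ell_k$ is bounded. So $\Phi_k$ converges to some $\Phi_*$, $\sum_kE_k<\infty$, and $\ell_k\to\Phi_*$. By \eqref{eq:ident}, $\mL_0$ has a subgradient at $(Y^k,w^k,\Lambda^k)$ with components
\[
(P_k-P_{k-1})^*\Lambda^k+\rho_{k-1}P_{k-1}^*q^k,\qquad \nabla\phi(w^k)-\nabla\phi(w^{k-1}),\qquad R^k .
\]
Put $g_k=\big(\rho_{k-1}(E_k+E_{k-1})\big)^{1/2}$. Then
\[
\mathrm{Res}_k\le K\rho_{k-1}\sqrt{e_k}\le Kg_k .
\]
The function $\mL_0$ equals $\Phi_*$ on the compact set of cluster points. The \L ojasiewicz inequality, with $\vartheta\ge1/2$ and $E_k\to0$, gives $(\Phi_k-\Phi_*)^\vartheta\le K'g_k$ for large $k$. By Lemmas~\ref{lem:descent} and \ref{lem:loj},
\begin{equation}\label{eq:sum}
\sum_k g_k/\rho_{k-1}<\infty .
\end{equation}
This gives the bound on $\min_j\mathrm{Res}_j$. It also gives $\sum_k\sqrt{e_k}<\infty$, so the primal iterates converge.

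Since $\sum_kE_k<\infty$, we have $\sum_k\rho_ks_k^2<\infty$. By the second inequality in \eqref{eq:E}, the sequence $\rho_{k-1}^2e_k$ converges. Its limit is zero, by \eqref{eq:sum} and $\sum_k1/\rho_k=\infty$. Hence $\mathrm{Res}_k\to0$, and every cluster point of $\Lambda^k$ satisfies \eqref{eq:kkt} at the primal limit. Applying \eqref{eq:eb3} with $Y'=Y$ to the difference of two such multipliers shows that they coincide. Therefore $\Lambda^k$ converges.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ama} P.-A. Absil, R. Mahony, and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{atenas} F. Atenas, \emph{Splitting methods for nonconvex optimisation: convergence and saddle point avoidance through shadow sequences}, arXiv:2512.20433, 2025.

\bibitem{bbnpw} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, \emph{The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle}, J. Approx. Theory, 185 (2014), pp.~63--79.

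\bibitem{bdl} J. Bolte, A. Daniilidis, and A. Lewis, \emph{The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems}, SIAM J. Optim., 17 (2007), pp.~1205--1223.

\bibitem{bvb} N. Boumal, V. Voroninski, and A. S. Bandeira, \emph{Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs}, Comm. Pure Appl. Math., 73 (2020), pp.~581--608.

\bibitem{bm} S. Burer and R. D. C. Monteiro, \emph{A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization}, Math. Program., 95 (2003), pp.~329--357.

\bibitem{chao} Y. Chao, M. Ciebielski, J. Etesami, and M. Khadiv, \emph{Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem}, arXiv:2603.11919, 2026.

\bibitem{cg} Y. Chen and P. Goulart, \emph{Burer--Monteiro ADMM for large-scale SDPs}, arXiv:2302.04016, 2023.

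\bibitem{fenichel} N. Fenichel, \emph{Persistence and smoothness of invariant manifolds for flows}, Indiana Univ. Math. J., 21 (1971), pp.~193--226.

\bibitem{ggc} W. Gao, D. Goldfarb, and F. E. Curtis, \emph{ADMM for multiaffine constrained optimization}, arXiv:1802.09592, 2018.

\bibitem{han} Q. Han, C. Li, Z. Lin, C. Chen, Q. Deng, D. Ge, H. Liu, and Y. Ye, \emph{A low-rank ADMM splitting approach for semidefinite programming}, arXiv:2403.09133, 2024.

\bibitem{hy} B. He and X. Yuan, \emph{On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers}, Numer. Math., 130 (2015), pp.~567--577.

\bibitem{hl} R. Hesse and D. R. Luke, \emph{Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems}, SIAM J. Optim., 23 (2013), pp.~2397--2419.

\bibitem{hhz} M. Hong, D. Hajinezhad, and M.-M. Zhao, \emph{Prox-PDA: the proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks}, in International Conference on Machine Learning, 2017.

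\bibitem{hlr} M. Hong, J. D. Lee, and M. Razaviyayn, \emph{Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization}, arXiv:1802.08941, 2018.

\bibitem{lzl} S. Li, Z. Zhu, and Q. Li, \emph{Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization}, arXiv:2606.28307, 2026.

\bibitem{lycm} H. Lin, J. Yang, S. Chen, and S. Ma, \emph{Fixed-parameter ADMM for nonconvex nonsmooth optimization}, arXiv:2612.33172, 2026.

\bibitem{lcm} Z. Lin, M. Chen, and Y. Ma, \emph{The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices}, arXiv:1009.5055, 2010.

\bibitem{ly} Y. Liu and W. Yin, \emph{An envelope for Davis--Yin splitting and strict saddle point avoidance}, arXiv:1804.08739, 2018.

\bibitem{mmmo} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, \emph{Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality}, in Conference on Learning Theory, 2017.

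\bibitem{mb} A.-A. Mu\c{s}at and N. Boumal, \emph{A non-autonomous center-stable set theorem for saddle avoidance in optimization}, arXiv:2603.02782, 2026.

\bibitem{ppw} I. Panageas, G. Piliouras, and X. Wang, \emph{First-order methods almost always avoid saddle points: the case of vanishing step-sizes}, arXiv:1906.07772, 2019.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{sun} C. Sun, \emph{An efficient approach for nonconvex semidefinite optimization via customized alternating direction method of multipliers}, arXiv:2209.03437, 2022.

\end{thebibliography}
\end{document}
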